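# Asymptotically optimal competitive ratio for fluid resource allocation in distributed computing systems with data locality

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the joint control of load balancing, task scheduling and active capacity in a set of server clusters under an arbitrary time-varying load. Because of data locality, the service rate depends on both the task type and the cluster. The cost is the sum of a convex energy term, a charge for activating servers, and weighted queueing delay. The model is fluid: tasks are divisible and preemptible, service rates are known, and servers have no setup time.**

**Let $d$ be the largest number of clusters that can serve one task type. For energy costs of a fixed polynomial degree of growth, we prove that the optimal competitive ratio is $(1+o(1))\ln d$ as $d\to\infty$. The upper bound is attained by a deterministic policy that dispatches tasks on arrival and never migrates them. It does not otherwise depend on the size of the system, the service rates or the horizon. The lower bound holds even for randomized policies with migration. For convex costs of unrestricted growth, a logarithmic ratio holds with slightly faster servers.**

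## I. Introduction

A computing infrastructure with several clusters must decide where to send each task, in which order to serve the queues, and how many servers to keep active. Data locality couples these decisions. A server that is cheap to activate may be useful to few task types, and the types that will arrive next are unknown.

Goldsztajn, Paganini and Ferragut [10], following [13], derived control laws for the three decisions from a single convex program. They proved that a proximal version of its saddle point dynamics converges to the allocation of least energy when the load is constant. The purpose of right sizing, however, is to follow a load that changes, and this case is examined in [10] only by simulation. With a changing load, the transients are a large part of the cost: backlogs build up, and servers are activated repeatedly.

How close can a controller come to the best decisions in hindsight, for every load? We answer this question to first order in the fluid model, with activations and delay included in the cost. If each type can be served by at most $d$ clusters, and the energy costs have a fixed degree of growth, the optimal competitive ratio is $(1+o(1))\ln d$. Moreover, the logarithm multiplies only the activation cost of the solution we compare with.

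Our policy keeps the architecture of [10], with a dispatcher and with queues and servers controlled at each cluster. Clusters quote the marginal cost of clearing additional work, and tasks go where the quote is lowest. Payments finance the activation of servers, and idle power depletes this investment. A small subsidy also goes to every cluster that *could* have served the task.

The main difficulty is that an activation lowers the prices that a cluster would charge for its existing backlog. The monotonicity behind dual arguments for scheduling is therefore lost. We show that the total effect of these price drops is controlled by a truncated logarithm of the cluster size.

Section II gives the model and reviews earlier results. The policy is constructed in Section III and analyzed in Section IV. Section V contains the matching lower bound, and Section VI concludes. The more technical proofs are in the Appendix.

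## II. Model description and prior work

There are clusters $j=1,\dots,N$ and task types $i=1,\dots,M$. As in [10], one server of cluster $j$ completes $\mu_{ij}\ge0$ units of type $i$ per unit of time. We assume that $J_i:=\{j:\mu_{ij}>0\}$ is non-empty, and let
$$d:=\max_i|J_i|.$$
If remote execution is always possible, then $d=N$.

The *load* is an arbitrary finite sequence of batches. Batch $n$ brings $a_n>0$ units of type $i_n$ at time $t_n$, where $0\le t_1\le t_2\le\cdots$. A *solution* consists of the following real-valued variables.

- The numbers of active servers $s_j(t)\ge0$, which are right-continuous and zero for $t<0$.
- The rates $r_{nj}(t)\ge0$ at which cluster $j$ serves batch $n$. These vanish unless $t\ge t_n$ and $j\in J_{i_n}$.

They must satisfy
$$\sum_j\int r_{nj}(t)\,dt=a_n,\qquad \sum_{n:\,j\in J_{i_n}}\frac{r_{nj}(t)}{\mu_{i_nj}}\le s_j(t).\tag{1}$$

### A. Competitive formulation

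The energy, switching and delay costs of a solution are
$$E=\sum_j\int c_j(s_j)\,dt,\qquad S=\sum_j\beta_j\,\mathrm{Var}^+(s_j),\qquad D=\sum_{n,j}\int w_{i_n}(t-t_n)\,r_{nj}\,dt.$$
Here $\beta_j,w_i>0$, and $\mathrm{Var}^+$ is the total upward variation. Equivalently, $D$ is the time integral of the weighted queue lengths.

Each $c_j$ is convex, strictly increasing and differentiable, with $c_j(0)=0$. We say that it has *degree at most* $k\ge1$ if $sc_j'(s)\le kc_j(s)$ for all $s$. This implies $c_j(\kappa s)\le\kappa^kc_j(s)$ for $\kappa\ge1$.

*Problem 1:* Minimize $C=E+S+D$ subject to (1).

An *online* policy learns of each batch when it arrives. Its *competitive ratio* is the supremum, over loads, of its expected cost divided by the infimum of Problem 1.

*Remark 1:* Integrable arrival rates $\lambda_i(t)$ of bounded support are handled by forming batches every $\Delta$ time units. This adds at most $\Delta\sum_iw_i\int\lambda_i$ to the delay cost of the policy. Any offline solution, shifted by $\Delta$, is feasible for the batches at no more than the same extra cost. Our bounds thus carry over, with an additive term that vanishes with $\Delta$.

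### B. Earlier results

For fixed cluster sizes, throughput optimality under data locality was studied in [15]. Competitive right sizing was introduced in [12], and heterogeneous servers are treated in [1]. In those two papers, no work is carried over between periods.

The closest result is due to Rutten and Mukherjee [14]. They consider our three costs for one type, one cluster and linear energy, and obtain the ratio $5$. We take from them the idea of investing in capacity in proportion to the cost of waiting. Our constants are much larger than theirs in that special case.

Other parts of Problem 1 have been studied separately.

- When speeds can be changed for free, delay plus energy on unrelated machines is treated in [2] and [9]. Our speed rule and marginal prices are those of Devanur and Huang [9], with a cap on the speed.
- When demand must be met at once, logarithmic ratios with switching costs follow from [5], [6].
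- Startup costs are considered in [8] for identical machines, and in [4] for the makespan on unrelated ones. In [3] requests can wait, but service has no capacity limit.

The subsidy of order $1/d$ and our lower bound construction adapt standard devices of online covering [7]. Discarding cheap early requests, to avoid a dependence on the range of the coefficients, is in the spirit of [5], [11]. We know of no published competitive bound for Problem 1 with several types and clusters.

## III. Marginal prices with subsidies

We first describe a single cluster, and drop its index. Let $q=(q_i)$ be its queues, over the types that it can serve, and set
$$h_i:=w_i\mu_i,\qquad W:=\sum_iw_iq_i.$$

### A. The cost of a backlog

With backlog weight $\omega$ and at most $z>0$ servers, the least cost per unit of work is
$$g(\omega,z):=\inf_{0<v\le z}\frac{\omega+c(v)}{v}.$$
The function $\psi(v):=vc'(v)-c(v)$ is continuous and non-decreasing, with $\psi(0)=0$. Define
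$$\sigma(\omega):=\sup\{v\ge0:\psi(v)<\omega\}\in(0,\infty]\quad\text{for }\omega>0,\qquad\sigma(0):=0.$$
For $\omega>0$, the infimum in $g$ is attained at $v(\omega,z):=\min\{z,\sigma(\omega)\}$. We also write
$$e(\omega,z):=(\omega-\psi(z))^+/z.$$
The pair $(q,z)$ is called *congested* if $W>\psi(z)$, or equivalently $z<\sigma(W)$.

Stack the queues on the interval $(0,W]$ in increasing order of $h_i$, giving length $w_iq_i$ to type $i$. Let $\rho(\omega)=1/h_i$ on the segment of type $i$, and $\rho(\omega)=0$ for $\omega>W$. A slice $d\omega$ then requires $\rho(\omega)d\omega$ units of server time.

The *plan* for $(q,z)$ assumes no further arrivals. It serves the stack from the top, using $v(\omega,z)$ servers when the remaining weight is $\omega$. Define
$$\Phi(q,z):=\int_0^\infty g(\omega,z)\rho(\omega)\,d\omega,\qquad T(q,z):=\int_0^\infty e(\omega,z)\rho(\omega)\,d\omega,$$
$$P_i(q,z):=c'(0)+\int_0^\infty\frac{\min\{1,h_i\rho(\omega)\}}{v(\omega,z)}\,d\omega.$$
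Thus $\Phi$ is the cost of the plan, $T$ is the part attributed to congestion, and $P_i$ is the price of server time for type $i$. An empty cluster has $\Phi=T=e=0$ and $P_i=c'(0)$, also when $z=0$.

*Proposition 2:* The plan ends in finite time, $P_i$ is continuous for $z>0$, and the following hold.

(a) $P_i$ and $\Phi-T$ are non-decreasing in $q$, and $\partial\Phi/\partial q_i=P_i/\mu_i$.

(b) $\Phi$, $T$ and $P_i$ are non-increasing in $z$, and constant in $z$ for $z\ge\sigma(W)$. Also, $P_i(q,z)\le g(W,z)$, and $P_i(q,z)\le\gamma P_i(q,\gamma z)$ for $\gamma\ge1$.

(c) Let $\bar e(u)$ be the value of $e(\cdot,z)$ after $u$ time units of the plan. Then $\bar e$ is non-increasing, its integral is $T/z$, and
$$P_i(q,z)\le P_i(q,Z)+h_iu+\bar e(u)\qquad\forall\,Z\ge z,\ u\ge0.$$

(d) For all $y>0$, we have $y\,g(W,z)\le W+c(y)+e(W,z)(y-z)^+$.

The proof is in the Appendix.

### B. Control laws

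The policy has one parameter $\eta\in(0,1]$. We write $b_j:=\eta\beta_j$, and let $P_{ij}$, $\sigma_j$ and $W_j$ denote the above quantities for cluster $j$.

*Load balancing.* When $a$ units of type $i$ arrive, the dispatcher chooses a price $\alpha>0$ and a split $(y_j)_{j\in J_i}$, with $y_j\ge0$ and $\sum_jy_j=a$. Let $q_j^+$ be the queue vector of cluster $j$ after receiving $y_j$. Its payment and its subsidy entitle the cluster to
$$\tilde s_j:=s_j+\frac{\alpha}{b_j}\Big(y_j+\frac{\eta a}{|J_i|}\Big)\tag{2}$$
servers. The price and the split must satisfy
$$P_{ij}(q_j^+,\tilde s_j)\ge\mu_{ij}\alpha\quad\forall\,j\in J_i,\qquad\text{with equality if }y_j>0.\tag{3}$$
As in a proximal step, the prices are evaluated after the update. Any solution of (2)–(3) may be used.

*Activation.* Each cluster $j\in J_i$ activates only those servers that it can use:
$$s_j^+=\max\big\{s_j,\ \min\{\tilde s_j,\sigma_j(W_j^+)\}\big\}.\tag{4}$$

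*Scheduling and deactivation.* Between batches, cluster $j$ gives priority to the largest $w_i\mu_{ij}$. It keeps $v_j$ servers busy, and sheds capacity in proportion to its idle power:
$$v_j=\min\{s_j,\sigma_j(W_j)\},\qquad b_j\dot s_j=-\big[c_j(s_j)-c_j(v_j)\big].\tag{5}$$

The laws use only the current queues and cluster sizes, and no estimate of the load. To see the purpose of the subsidy, suppose that each type has a private cluster, and that all types share one further cluster with a somewhat higher $\beta_j$. If the types arrive one after another, the private cluster is the cheaper choice each time. Yet a single activation of the shared cluster would have served them all.

*Proposition 3:* The system (2)–(3) has a solution, and (5) defines a trajectory between batches. Along this trajectory, $s_j$ is constant while the cluster is congested, and an uncongested cluster remains uncongested.

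This proof is also in the Appendix. We note two consequences of (4). A cluster $j\in J_i$ that is congested after the batch has $s_j^+=\tilde s_j$. Otherwise, both $s_j^+$ and $\tilde s_j$ are at least $\sigma_j(W_j^+)$. In either case, $\Phi$, $T$ and $P_{ij}$ take the same values at $(q_j^+,s_j^+)$ as at $(q_j^+,\tilde s_j)$.

### C. Payments cover the cost

Let $\alpha_n$ be the price of batch $n$, and let $\Delta_n$ denote the jump of a quantity at that batch. Define
$$R:=\sum_n\alpha_na_n,\qquad A_j:=b_j\sum_n\Delta_ns_j.$$

*Proposition 4:* Each cluster satisfies $\Delta_nT\le b\,\Delta_ns$ at every batch, and $T\le bs$ at all times. The costs of the policy satisfy
$$D\le R,\qquad\sum_jA_j\le(1+\eta)R,\qquad C\le\frac{1+4\eta}{\eta}R.$$

*Proof:* Suppose that a cluster in $J_{i_n}$ receives $y\ge0$ units of batch $n$. By Proposition 2(a)–(b) and (3),
$$\Delta_n\Phi\le\Phi(q^+,\tilde s)-\Phi(q,\tilde s)\le y\,P_{i_n}(q^+,\tilde s)/\mu_{i_n}=\alpha_ny.$$
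Since $\Phi-T$ is non-decreasing in $q$, we also have
$$\Delta_nT\le T(q^+,\tilde s)-T(q,\tilde s)\le\alpha_ny.$$
If the cluster is congested after the batch, then $\alpha_ny\le b\,\Delta_ns$ by (2). Otherwise $T^+=0$. This proves the first claim.

Between batches, $T$ does not increase, and $s$ is constant while $T>0$. Hence $T\le bs$ always.

Between batches we also have $\dot\Phi=-vg(W,s)=-(W+c(v))$. Since $\Phi$ starts and ends at zero,
$$D+\sum_j\int c_j(v_j)\,dt\le R.$$
The bound on $\sum_jA_j$ follows from (2). By (5), the idle energy $\int[c_j(s_j)-c_j(v_j)]dt$ is at most $A_j$. Finally, $S=\sum_jA_j/\eta$. Therefore
$$C\le R+(1+\eta)R+(1+\eta)R/\eta\le(1+4\eta)R/\eta.\qquad∎$$

## IV. Competitive analysis

Fix any solution $(\hat s,\hat r)$ of (1), with finite costs $\hat E$, $\hat S$ and $\hat D$. For $\kappa\ge1$, let
$$\hat E_\kappa:=\frac1\kappa\sum_j\int c_j(\kappa\hat s_j)\,dt.$$
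The following is our main result.

*Theorem 5:* Let $0<\varepsilon\le1/10$ and $\kappa>1$ satisfy $1/\kappa+4\varepsilon<1$. For every load, the cost of the policy (2)–(5) satisfies
$$C\le\frac{1+4\eta}{1-1/\kappa-4\varepsilon}\left[(1+5\varepsilon)\Big(2+\ln\frac{\kappa d}{\varepsilon\eta}\Big)\hat S+\frac4\eta\hat E_\kappa+\frac{2}{\eta\varepsilon^2}\hat D\right].$$

The constants $\varepsilon$ and $\kappa$ belong to the analysis only. Throughout the proof, we set
$$\gamma:=1+\varepsilon,\qquad K:=\varepsilon^{-2},\qquad\delta:=\varepsilon\eta/d.$$
Until the last step we work with one cluster and omit its index. Its *states* $(q,s)$ are ordered chronologically, and include those just before and just after each batch. The state at time $t$ is the one following all batches with $t_n\le t$. We abbreviate $e(t):=e(W(t),s(t))$.

We begin with a monotonicity property that survives when the cap in the price is held fixed.

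*Lemma 6:* Let $q'$ and $q''$ be the queues in two states, in this order, at times $t'\le t''$. If $s\le z$ from the first state to the second, then
$$P_i(q',z)\le P_i(q'',z)+h_i(t''-t').$$

*Proof:* Arrivals do not decrease $P_i(\cdot,z)$. Serving the top slice $d\omega$ takes time $\rho\,d\omega/v(\omega,s)$. It decreases $P_i(\cdot,z)$ by at most $h_i\rho\,d\omega/v(\omega,z)$, and $v(\omega,z)\ge v(\omega,s)$. ∎

### A. A logarithmic budget

For each level $x>0$, define
$$\theta(x):=\frac{c(\kappa x)}{\kappa x},\qquad\ell(x):=\frac b{\theta(x)},\qquad f_x(z):=\frac{\mathbf 1_{z<\kappa x}}{\max\{z,\delta x\}},\qquad F_x(z):=\int_0^zf_x.$$
The function $\theta$ is non-decreasing, while $\ell$ and $f_x$ are non-increasing. Also,
$$0\le F_x\le\Lambda:=1+\ln(\kappa/\delta).$$

*Lemma 7:* For a bounded time interval $I$, let $B(x,I):=b\Lambda+\theta(x)|I|$. Then
$$b\sum_{n:\,t_n\in I}\Delta_nF_x(s)\le B(x,I),\qquad\int_Ie\,s\,f_x(s)\,dt\le B(x,I).$$

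*Proof:* Between batches, (5) gives
$$b\,\tfrac d{dt}F_x(s)\ge-f_x(s)c(s)\ge-\theta(x).$$
The first bound follows, because $F_x$ takes values in $[0,\Lambda]$.

For the second bound, consider $U:=bF_x(s)-Tf_x(s)$. By Proposition 4, $Tf_x(s)\le bsf_x(s)\le bF_x(s)$, so $0\le U\le b\Lambda$. At a batch,
$$\Delta_n[Tf_x(s)]\le f_x(s^+)\Delta_nT\le bf_x(s^+)\Delta_ns\le b\,\Delta_nF_x(s),$$
so $U$ does not jump down. Between batches, $\dot T=-es$, and $s$ is constant while $T>0$. Hence $\dot U\ge esf_x(s)-\theta(x)$. Integrating over $I$ completes the proof. ∎

We apply this lemma on the periods when the offline solution has level $x$ active, extended backwards by $\ell(x)$. Specifically, let
$$O_x:=\{t:\hat s(t)>x\},\qquad\bar O_x:=O_x+[-\ell(x),0],\qquad B:=\int_0^\infty\sum_IB(x,I)\,dx,$$
where $I$ ranges over the connected components of $\bar O_x$.

Suppose that $O_x$ has $n(x)$ components. Then $\bar O_x$ has at most $n(x)$ components, of total length at most $|O_x|+n(x)\ell(x)$. Counting upcrossings of each level gives $\int n(x)dx\le\mathrm{Var}^+(\hat s)$. Moreover,
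$$\int\theta(x)|O_x|\,dx\le\int\hat s\,\theta(\hat s)\,dt=\frac1\kappa\int c(\kappa\hat s)\,dt.$$
Summing over the clusters, we obtain
$$\sum_jB_j\le\eta(\Lambda+1)\hat S+\hat E_\kappa.\tag{6}$$

### B. Three effects of limited capacity

The first effect is that a congested cluster charges a premium. We measure it by
$$X(t):=e(t)\,\big(\hat s(t)-s(t)/\kappa\big)^+\,\mathbf 1_{s(t)\ge\delta\hat s(t)}.$$

The second is that a cluster may be far too small when a batch arrives. We call batch $n$ a *seed* of the cluster if all of the following hold:

- the cluster can serve type $i_n$;
- it is congested right after the batch;
- its size $s^+$ at that point satisfies $s^+<\delta\hat s(t)$ for some $t$ with $0\le t-t_n\le\ell(\hat s(t))$.

The third is that prices drop when capacity grows. To track this, we divide the congested periods into *blocks*. A block starts at a congested state right after a batch, unless a block is already in progress. Let $\zeta$ be the value of $s$ in that state. The block ends at the first uncongested state, or just before a batch that takes $s$ above $\gamma\zeta$, whichever comes first. In the latter case, we call that batch a *cut*.

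Within a block, $s$ is non-decreasing and lies in $[\zeta,\gamma\zeta]$. For a cut $m$, let $z_m$ be the value of $s$ just before it. Let $\bar e_m$ be the function of Proposition 2(c) for that state, so that $\int\bar e_m\le b$ by Proposition 4. Define
$$Y(t):=\hat s(t)\sum_{\text{cuts }m}\bar e_m\big(K(t-t_m)\big)\,\mathbf 1\big\{0\le t-t_m\le\ell(\hat s(t)),\ \delta\hat s(t)\le z_m\big\},$$
with $Y(t):=0$ when $\hat s(t)=0$.

*Lemma 8:* The following bounds hold.

(a) $\int X\,dt\le B$.

(b) $\sum_{\text{seeds}}\alpha_na_n\le2\varepsilon B$.

(c) $\int Y\,dt\le\varepsilon\gamma^2A+\varepsilon(1+2\varepsilon)B$.

The proof is in the Appendix. Only the first effect contributes a full multiple of $B$, which is why the leading constant is sharp.

### C. Proof of Theorem 5

*Proof:* Fix a finite $Z$ that exceeds all values of $s$ and of $\kappa\hat s$. Consider a batch $n$ that the cluster can serve and that is not one of its seeds. Take a time $t\ge t_n$ with $\hat s=\hat s(t)>0$.

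Write $P=P_{i_n}$, $h=h_{i_n}$ and $u=t-t_n$. Let $(q_n,s_n)$ be the state right after the batch, and let $p:=P(q_n,s_n)$. We claim that
$$p\le\gamma\Big[(K+1)hu+\frac{\Pi(t)}{\hat s}\Big],\qquad\Pi:=\frac W\kappa+2\hat s\,\theta(\hat s)+X+Y.\tag{7}$$

Set $\pi:=W(t)/(\kappa\hat s)+\theta(\hat s)$. Taking $v=\kappa\hat s$ in the definition of $g$ shows that $g(W(t),Z)\le\pi$. Hence, by Lemma 6 and Proposition 2(b), any state with queues $q'$ at time $t'$ that is not later than the state at $t$ satisfies
$$P(q',Z)\le\pi+h(t-t').\tag{8}$$

*Case 1: $(q_n,s_n)$ is uncongested.* Then $p=P(q_n,Z)\le\pi+hu$.

*Case 2: it is congested, and $u>\ell(\hat s)$.* For this state, the function $\bar e$ is non-increasing with integral at most $b$. Thus $\bar e(u)\le b/u\le\theta(\hat s)$. Proposition 2(c) and (8) give
$$p\le\pi+2hu+\theta(\hat s).$$

*Case 3: it is congested, and $u\le\ell(\hat s)$.* Since $n$ is not a seed, $s_n\ge\delta\hat s$. Consider the block that contains $(q_n,s_n)$, and let $(q',s')$ be this state or a later one in the block, at time $t'$. Proposition 2(b) and Lemma 6 yield
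$$p\le P(q_n,\zeta)\le\gamma P(q_n,\gamma\zeta)\le\gamma\big[P(q',\gamma\zeta)+h(t'-t_n)\big]\le\gamma\big[P(q',s')+h(t'-t_n)\big].\tag{9}$$
We choose $(q',s')$ in one of three ways.

- If the state at $t$ is in the block, choose it. Then $s'\ge s_n\ge\delta\hat s$. Proposition 2(d), with $y=\kappa\hat s$, gives
$$P(q',s')\le g(W(t),s')\le\pi+X(t)/\hat s.$$
- If the block ended earlier at an uncongested state, choose that state. Then, by (8),
$$P(q',s')=P(q',Z)\le\pi+h(t-t').$$
- If the block ended earlier at a cut $m$, choose the state just before the cut. Here $z_m\ge\delta\hat s$ and $0\le t-t_m\le\ell(\hat s)$, so this cut contributes to $Y(t)$. Proposition 2(c), evaluated at $K(t-t_m)$, and (8) give
$$P(q',s')\le\pi+(K+1)h(t-t_m)+Y(t)/\hat s.$$

Substituting into (9) proves (7) in this case as well.

We now restore the cluster index. Suppose that $n$ is a seed of no cluster. By (3), for each $j\in J_{i_n}$, the quantity $\mu_{i_nj}\alpha_n$ is at most the right-hand side of (7). Multiply this inequality by $\hat r_{nj}(t)/\mu_{i_nj}$, integrate in $t$, and sum over $j$ and over all such $n$. Using (1), and Lemma 8(b) for the remaining batches, we get
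$$R\le2\varepsilon\sum_jB_j+\gamma\Big[(K+1)\hat D+\sum_j\int\Pi_j\,dt\Big].$$
By Lemma 8 and Proposition 4,
$$\sum_j\int\Pi_j\,dt\le\frac R\kappa+2\hat E_\kappa+2\varepsilon\gamma^2R+(1+\varepsilon+2\varepsilon^2)\sum_jB_j.$$
For $\varepsilon\le1/10$, we have
$$\frac\gamma\kappa+2\varepsilon\gamma^3\le\frac1\kappa+4\varepsilon,\qquad2\varepsilon+\gamma(1+\varepsilon+2\varepsilon^2)\le1+5\varepsilon,\qquad\gamma(K+1)\le\frac2{\varepsilon^2}.$$
Together with (6), this gives
$$\Big(1-\frac1\kappa-4\varepsilon\Big)R\le(1+5\varepsilon)\,\eta(\Lambda+1)\hat S+4\hat E_\kappa+\frac2{\varepsilon^2}\hat D.$$
The theorem follows from $C\le(1+4\eta)R/\eta$. ∎

*Corollary 9:* The policy has the following competitive ratios.

(a) If every $c_j$ has degree at most $k$, the ratio for $\eta=1$ is $O(k\ln(2d)+k^3)$.

(b) Under the same assumption, with $k$ fixed and $d\to\infty$, the ratio for $\eta=(\ln d)^{-1/(k+3)}$ is at most $(1+O(\eta))\ln d$.

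(c) Suppose that the online servers are $1+\nu$ times faster than the offline ones at the same cost, where $0<\nu\le1$. With no restriction on the degree, the ratio for $\eta=1$ is $O(\nu^{-1}\ln(2d)+\nu^{-3})$.

*Proof:* In (a) and (b), we have $\hat E_\kappa\le\kappa^{k-1}\hat E$. For (a), take $\kappa=1+1/k$ and $\varepsilon=1/(8k+8)$.

For (b), take $\varepsilon=1/\kappa=\eta$. Inside the bracket of Theorem 5, the coefficients of $\hat E$ and $\hat D$ are at most $4\eta^{-(k+2)}=4\eta\ln d$. The coefficient of $\hat S$ is $(1+O(\eta))\ln d$.

For (c), take $\kappa=1+\nu$ and $\varepsilon=\nu/16$. Apply the theorem with rates $\kappa\mu_{ij}$ to the solution $(\hat s/\kappa,\hat r)$, which is feasible for these rates. Its term $\hat E_\kappa$ equals $\hat E/\kappa$. ∎

## V. A matching lower bound

We now show that the factor $\ln d$ is unavoidable, even with identical clusters and only a local and a remote service rate. Let $H_N:=\sum_{m=1}^N1/m$.

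*Theorem 10:* Fix $N$, a remote rate $\mu_0\in[0,1)$, a cost function $c$ as in Section II, and $\varepsilon>0$. There is a system of $N$ clusters, with rates in $\{\mu_0,1\}$ and energy costs equal to a multiple of $c$, in which every online policy has competitive ratio at least
$$\frac{H_N}{(1+\mu_0H_N)(1+\varepsilon)(1+2\varepsilon)}.$$
This includes randomized policies, and policies that postpone dispatching or migrate tasks.

*Proof:* The types are the non-empty sets $G$ of clusters. Type $G$ is served at rate $1$ in $G$, and at rate $\mu_0$ elsewhere. Set $\beta_j=1$ and $w_G=1/\varepsilon$, and scale $c$ so that $c_j(1)N(1+\varepsilon)=\varepsilon$.

Let $j_1,\dots,j_N$ be a uniformly random ordering of the clusters, and let $G_m=\{j_m,\dots,j_N\}$. The load has $N$ consecutive phases, each of length $1+\varepsilon$. From the start of phase $m$, there arrive $L$ batches of type $G_m$, of size $1/L$ and with spacing $1/L$, where $L\ge N/\varepsilon^2$.

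An offline solution keeps one server active at $j_N$ during all phases. It has $\hat S=1$, $\hat E=\varepsilon$ and $\hat D=N/(2\varepsilon L)$. Its cost is thus at most $1+2\varepsilon$.

Now consider an online policy of finite expected cost. Let $z_j^m$ be the supremum of $s_j$ before the end of phase $m$, and let $z:=\sum_jz_j^N$, so that $z\le S$. Let $u_m$ be the amount of tasks of phase $m$ that remain when it ends. These tasks have waited at least $\varepsilon$, so $\sum_mu_m\le D$. By (1),
$$1-u_m\le(1+\varepsilon)\Big(\sum_{j\in G_m}z_j^m+\mu_0z\Big).$$
Given the history before the end of phase $m$, the cluster $j_m$ is uniform on $G_m$. Therefore
$$\mathbb Ez\ge\sum_m\mathbb E\,z_{j_m}^m=\sum_m\frac{\mathbb E\sum_{j\in G_m}z_j^m}{N-m+1}\ge H_N\Big(\frac1{1+\varepsilon}-\mu_0\mathbb Ez\Big)-\mathbb ED.$$
It follows that $(1+\mu_0H_N)\,\mathbb EC\ge H_N/(1+\varepsilon)$. Some fixed ordering attains this bound, which proves the theorem. ∎

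Take $N=d$ and $\mu_0=0$, and let $\varepsilon\to0$. Together with Corollary 9(b), this determines the optimal ratio to first order.

*Corollary 11:* Fix $k\ge1$. Among systems in which each type has at most $d$ clusters and all energy costs have degree at most $k$, the best competitive ratio that can be guaranteed lies between $H_d$ and $(1+o(1))\ln d$, as $d\to\infty$.

## VI. Conclusions

We have determined, to first order in $d$, the worst-case price of not knowing the load in a fluid system that jointly balances, schedules and sizes its clusters. For energy costs of fixed degree, this price is $\ln d$. It is paid only on the activations of the offline solution. Immediate dispatching, with local queues and no migration, is enough to attain it.

Some limitations remain. The constants are large for small $d$. The dispatch step is a fixed point problem over at most $d$ clusters, whose computational cost we have not studied. For a constant load, our bound on the long-run cost is a factor independent of $d$, whereas the dynamics of [10] reach the least energy exactly. Obtaining both guarantees from one policy is left open, as is the treatment of indivisible tasks.

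## Appendix

### A. Proof of Proposition 2

*Proof:* The function $g(\cdot,z)$ is an infimum of increasing affine functions. It is therefore concave and continuous on $[0,\infty)$. It has $g(0,z)=c'(0)$, and supergradient $1/v(\omega,z)$ at $\omega>0$. Hence
$$g(\omega,z)=c'(0)+\int_0^\omega\frac{d\omega'}{v(\omega',z)}.\tag{10}$$
Since $\rho$ is bounded, the duration $\int\rho/v\,d\omega$ of the plan is finite. Also,
$$v(\omega,z)\le v(\omega,\gamma z)\le\gamma v(\omega,z)\qquad\forall\,\gamma\ge1,\tag{11}$$
so $g$ is jointly continuous for $z>0$.

Label the types in increasing order of $h_l$, and let $W_l:=\sum_{l'\le l}w_{l'}q_{l'}$. Then
$$\Phi=\sum_l\frac1{h_l}\int_{W_{l-1}}^{W_l}g(\omega,z)\,d\omega,\qquad P_i=g(W_i,z)+\sum_{l>i}\frac{h_i}{h_l}\big[g(W_l,z)-g(W_{l-1},z)\big],$$
where the second formula uses (10). In particular, $P_i$ is continuous.

(a) Differentiating the first formula gives $\partial\Phi/\partial q_i=w_iP_i/h_i=P_i/\mu_i$. The function $\rho$ is non-increasing, and each set $\{\rho>y\}$ with $y\ge0$ grows with $q$. So adding tasks increases $\rho$ pointwise. Since $g\ge\omega/z\ge e$, both $P_i$ and $\Phi-T$ are non-decreasing in $q$.

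(b) The functions $g$, $e$ and $1/v$ are non-increasing in $z$. For $\omega\le W$, they do not depend on $z$ once $z\ge\sigma(W)$. The two inequalities follow from (10) and (11), respectively.

(c) The plan uses $z$ servers whenever $e>0$, so $\int\bar e\,du=T/z$. The function $\bar e$ is non-increasing because the weight decreases.

The integrands of $P_i(q,z)$ and $P_i(q,Z)$ agree for $\omega\le\psi(z)$. Therefore
$$P_i(q,z)-P_i(q,Z)\le\frac1z\int_{\psi(z)}^\infty\min\{1,h_i\rho(\omega)\}\,d\omega.$$
On the part of the stack that is served by time $u$, bound the minimum by $h_i\rho$. This part contributes at most $h_iu$. On the rest of the stack, bound the minimum by $1$. This part contributes at most $\bar e(u)$.

(d) If $y\le z$, take $v=y$ in the definition of $g$. If $y>z$ and $W\le\psi(z)$, then $g(W,z)=g(W,y)$, and the same choice works.

Finally, suppose that $y>z$ and $W>\psi(z)$. Then $g=c'(z)+e$ and $ze=W-\psi(z)$. By convexity, $yc'(z)\le c(y)+\psi(z)$. Adding $ye=ze+(y-z)e$ to this inequality gives the claim. ∎

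### B. Proof of Proposition 3

*Proof:* For a split $y$ and a price $\alpha>0$, let
$$\Gamma_j(y,\alpha):=P_{ij}(q_j^+,\tilde s_j)/\mu_{ij}.$$
This function is continuous, because $\tilde s_j>0$. It is non-increasing in $\alpha$, and positive when $y_j>0$. Hence
$$\alpha\longmapsto a\alpha-\sum_jy_j\Gamma_j(y,\alpha)$$
is strictly increasing, negative near zero, and positive for large $\alpha$. It has a unique root $\alpha(y)$, which is continuous in $y$.

Map $y$ to the Euclidean projection of $y-\Gamma(y,\alpha(y))$ onto the simplex of splits. By Brouwer's theorem, this map has a fixed point. At the fixed point, $y_j>0$ only if $\Gamma_j$ is minimal. By the definition of $\alpha(y)$, this minimal value is $\alpha(y)$. This proves (3).

After a batch, let each cluster follow the plan for $(q^+,s^+)$. The number of busy servers $v(t)=\min\{s^+,\sigma(W(t))\}$ is then non-increasing. With this $v$, the differential equation in (5) has a unique solution, since $c$ is locally Lipschitz.

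The constant $v(t)$ is a subsolution up to time $t$, and $s^+$ is a supersolution. Hence $v(t)\le s(t)\le s^+$, and so $v=\min\{s,\sigma(W)\}$, as required. While $\sigma(W)>s^+$, we have $s=v=s^+$. Afterwards, $s\ge v=\sigma(W)$. ∎

### C. Proof of Lemma 8

*Proof:* (a) Suppose that $s(t)\ge\delta\hat s(t)$ and $s(t)/\kappa<x<\hat s(t)$. Then $t\in O_x$ and $\delta x\le s(t)<\kappa x$, so $sf_x(s)=1$. Consequently, by Lemma 7,
$$\int X\,dt\le\int_0^\infty\int_{\bar O_x}e\,s\,f_x(s)\,dt\,dx\le B.$$

(b) Let $n$ be a seed, and let $\hat s=\hat s(t)$ for a time $t$ as in the definition. Take $x\in(\delta\hat s,\hat s)$. Then $t\in O_x$ and $t-t_n\le\ell(\hat s)\le\ell(x)$, so $t_n\in\bar O_x$.

Since $s^+<\delta\hat s<\kappa x$, we also have $f_x\ge1/(\delta\hat s)$ on $[0,s^+]$. Thus
$$\int_0^\infty\mathbf 1_{t_n\in\bar O_x}\,\Delta_nF_x(s)\,dx\ge\frac{1-\delta}\delta\,\Delta_ns.$$
The cluster is congested after the batch, so it has used its whole subsidy. Hence $b\,\Delta_ns\ge\eta\alpha_na_n/d$. Summing over the seeds and applying Lemma 7,
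$$\sum_{\text{seeds}}\alpha_na_n\le\frac d\eta\,\frac\delta{1-\delta}\,B\le2\varepsilon B.$$

(c) For a cut $m$, let $x_m$ be the supremum of $\hat s(t)$ over the times when its indicator in $Y$ equals one. Set $x_m=0$ if there are no such times. Then
$$\int Y\,dt\le\frac bK\sum_mx_m.$$
Every $x<x_m$ satisfies $t_m\in\bar O_x$ and $\delta x\le z_m$. Therefore
$$x_m\le\gamma z_m+\int_0^\infty\mathbf 1\{t_m\in\bar O_x,\ \gamma z_m<x\le z_m/\delta\}\,dx.\tag{12}$$

Let $\zeta_m$ be the initial size in the block that ends at the cut $m$, so that $\zeta_m\le z_m\le\gamma\zeta_m$. Associate with $m$ the batches that follow the start of this block, up to and including $m$. These sets are disjoint for different cuts. Each of them raises $s$ from $\zeta_m$ to more than $\gamma\zeta_m$, with no decrease in between. Hence
$$\sum_m\gamma z_m\le\gamma^2\sum_m\zeta_m\le\frac{\gamma^2A}{\varepsilon b}.\tag{13}$$

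Next, fix $x$ and a component $I$ of $\bar O_x$. We count the cuts with $t_m\in I$ and $\gamma z_m<x\le z_m/\delta$. For such a cut, $\delta x\le\gamma\zeta_m<\kappa x$, so $f_x\ge1/(\gamma\zeta_m)$ on $[\zeta_m,\gamma\zeta_m]$. Its associated batches therefore increase $F_x(s)$ by at least $\varepsilon/\gamma$ in total.

Except possibly for the first of these cuts, all the associated batches occur in $I$. By Lemma 7 and $B(x,I)\ge b$, the number of such cuts is at most
$$1+\frac{\gamma B(x,I)}{\varepsilon b}\le\Big(1+\frac\gamma\varepsilon\Big)\frac{B(x,I)}b.$$
Summing (12) over $m$, and using (13) and $K=\varepsilon^{-2}$, we conclude that
$$\int Y\,dt\le\varepsilon^2\Big[\frac{\gamma^2A}\varepsilon+\Big(1+\frac\gamma\varepsilon\Big)B\Big]=\varepsilon\gamma^2A+\varepsilon(1+2\varepsilon)B.\qquad∎$$
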